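# Asymptotic independence of Wishart eigenvalues and eigenvector coordinates under a square-summable gap condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takemura and Sheena showed that, for fixed dimension $p$ and degrees of freedom $n$, the normalized eigenvalues and eigenvector elements of a Wishart matrix become independent when the population eigenvalues are infinitely dispersed. We replace dispersion by the condition $\eta\to0$, where $\eta$ is the Euclidean norm of the sequence $\lambda_j\lambda_{j+1}/\{(n-j+1)(\lambda_j-\lambda_{j+1})^2\}$, and we let $n\ge p$ vary freely. Under this condition all the rescaled eigenvalues, together with explicit coordinates for the eigenvectors, approach independent chi-squared and normal variables in total variation. Each coordinate is asymptotically equivalent to a normalized eigenvector element. The error is $O(\eta)$ once $n-p$ exceeds an absolute constant. Conversely, if $p/n$ is bounded away from one, then $\eta\to0$ is necessary for the eigenvalues to approach any product distribution in total variation. In that case, for large $n$, their distance from the nearest product distribution has exact order $\min(1,\eta)$.

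**Keywords and phrases**
asymptotic independence, chi-squared approximation, Gelfand–Tsetlin pattern, high dimension, Poincaré inequality, total variation.

## 1 Introduction

Suppose that $W$ has the Wishart distribution $W_p(n,\Sigma)$, with $n\ge p\ge2$. Write
$$W=GLG',\qquad \Sigma=\Gamma\Lambda\Gamma',$$
where $G,\Gamma$ are orthogonal and $L,\Lambda$ are diagonal with entries $l_1>\dots>l_p$ and $\lambda_1\ge\dots\ge\lambda_p>0$. Put $\tilde G=(\tilde g_{ij})=\Gamma'G$, with signs chosen so that $\tilde g_{jj}>0$, and put $\nu_j=n-j+1$. We ask when the joint law of the eigenvalues and eigenvectors can be replaced by a product distribution.

Two sufficient conditions are known for fixed $p$. Anderson (1963) keeps $\Sigma$ fixed, with distinct roots, and lets $n\to\infty$. Takemura and Sheena (2005, Theorem 2) keep $n$ fixed and let $\max_j\lambda_{j+1}/\lambda_j\to0$. They prove that the variables $l_j/\lambda_j$ and $(l_j/\lambda_i)^{1/2}\tilde g_{ij}$, $j<i$, converge weakly to independent $\chi^2_{\nu_j}$ and $N(0,1)$ variables.

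The second result was developed into an asymptotic expansion by Sheena and Takemura (2007), and extended to dispersed blocks by Sheena and Takemura (2008). Shimizu and Hashiguchi (2023) treat singular Wishart matrices. All of these chi-squared limits rest on dispersion. In growing dimension, Jirak and Wahl (2023) expand individual eigenvalues and eigenvectors under a relative rank condition, but these expansions do not decide whether the whole spectrum is close to a product law.

We show that the relevant quantity is
$$\eta=\Big(\sum_{j=1}^{p-1}\varepsilon_{j,j+1}^2\Big)^{1/2},\qquad 
\varepsilon_{jk}=\varepsilon_{kj}=\frac{\lambda_j\lambda_k}{\nu_j(\lambda_j-\lambda_k)^2}\quad(j<k),$$
with $\eta=\infty$ in case of ties. After a change of normalization, the chi-squared and normal limits hold whenever $\eta\to0$, without further restriction on $n$, $p$ or $\Sigma$. This covers both settings above. It also covers a geometric spectrum with fixed ratio as soon as $n-p\to\infty$. When $p/n$ is bounded away from one, the condition is necessary even for the independence of the eigenvalues alone. We do not settle necessity when $p/n\to1$.

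The sufficiency proof starts from the known density of the eigenvalues of nested principal submatrices (Neretin (2003), Sun (2016)). Such eigenvalues have long served as coordinates on a set of isospectral matrices (Guillemin and Sternberg (1983)). We use the signed square roots of their increments, in which the Wishart exponent separates exactly. The necessity proof combines the inequality of Brascamp and Lieb (1976) with Gaussian integration by parts in the manner of Stein (1981).

Section 2 states the results, and Section 3 applies them to two standard spectra. Section 4 contains the proofs. Elementary inequalities for the gaps are collected in the Appendix.

## 2 Joint distribution of eigenvalues and eigenvectors

We first construct the coordinates, assuming that the $\lambda_j$ are distinct. Let $x_{k1}>\dots>x_{kk}$ be the eigenvalues of the leading $k\times k$ block of $\tilde W=\Gamma'W\Gamma$, so that $x_{pj}=l_j$. Let $h_{kj}$ be the corresponding unit eigenvectors, with $j$th element positive. By interlacing, $y_{kj}=x_{kj}-x_{k-1,j}\ge0$ for $j<k$. Define
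$$z_{kj}=\pm\{(\lambda_k^{-1}-\lambda_j^{-1})\,y_{kj}\}^{1/2},\qquad j<k,$$
with the sign of $(\tilde w_{k1},\dots,\tilde w_{k,k-1})h_{k-1,j}$. Writing $r_{jk}=\lambda_k/(\lambda_j-\lambda_k)$, we have
$$y_{kj}=\lambda_jr_{jk}z_{kj}^2,\qquad x_{kj}=l_j-\sum_{i>k}y_{ij}.\tag{1}$$
Almost surely $(l,z)$ determines $\tilde W$. Thus, given $l$, the array $z$ is a complete system of coordinates for the eigenvectors.

For a pair $a<b$ put $D_k^-=x_{k-1,a}-x_{kb}$ for $k\ge b$ and $D_k^+=x_{ka}-x_{k-1,b}$ for $k>b$. Let
$$\phi_{ab}=\log\Big(1+\frac{y_{ba}}{D_b^-}\Big)+\sum_{k>b}\log\Big(1+\frac{y_{ka}y_{kb}}{D_k^-D_k^+}\Big).$$

**Lemma 1** *On the set $\Omega$ where $l_p>0$ and all the $D_k^-$ are positive, the density of $(l,z)$ is proportional to*
$$\prod_j l_j^{\nu_j/2-1}e^{-l_j/(2\lambda_j)}\ \prod_{j<k}e^{-z_{kj}^2/2}\ \prod_{a<b}(1-l_b/l_a)^{1/2}e^{\phi_{ab}/2}.$$
*It vanishes outside $\Omega$.*

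The square root of the Vandermonde product also appears in the large sample approximation of G. A. Anderson (1965). Its linear part can be absorbed in the scales of the eigenvalues. Put
$$\bar l_j=\nu_j\lambda_j,\qquad \kappa_j=\sum_{k\ne j}\frac{\min(\bar l_j,\bar l_k)}{\bar l_j-\bar l_k},\qquad \theta_j=\frac{\lambda_j}{1-\kappa_j/\nu_j},\qquad f_j=\frac{l_j}{\theta_j}.$$
For fixed $\Sigma$ and large $n$, this agrees to first order with the bias correction of Lawley (1956). By the Appendix, $\theta_j/\lambda_j=1+O((\eta/\nu_j)^{1/2})$ when $\eta$ is small.

Let $Q$ be the law under which the $f_j$ and $z_{kj}$ are all independent, with $f_j\sim\chi^2_{\nu_j}$ and $z_{kj}\sim N(0,1)$. We write $d_{TV}$ for total variation distance and $\mathcal L$ for the law of a random vector.

**Theorem 1** *There are absolute positive constants $C,b,\eta_0,n_0$ such that, for all $n\ge p\ge2$ and all $\Sigma$ with $\eta\le\eta_0$,*
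$$d_{TV}(\mathcal L(f,z),Q)\le C\eta^b.$$
*If also $n-p\ge n_0$, the bound holds with $b=1$.*

The next theorem identifies each coordinate with an element of an eigenvector. Let
$$q_{ij}=(1-\lambda_i/\lambda_j)(l_j/\lambda_i)^{1/2}\tilde g_{ij},\qquad j<i.$$

**Theorem 2** *As $\eta\to0$, uniformly in $n\ge p\ge2$ and $\Sigma$,*
$$\max_{j<i}E\min(1,|q_{ij}-z_{ij}|)\to0.$$

The two theorems immediately give the following.

**Corollary 1** *Fix $m$, and choose $m$ distinct pairs $(i_s,j_s)$ with $j_s<i_s$. Let $\Phi$ be the standard normal distribution function. As $\eta\to0$,*
$$P(f\in B,\ q_{i_sj_s}\le t_s\text{ for }s\le m)-Q(f\in B)\prod_{s\le m}\Phi(t_s)\to0,$$
*uniformly in the pairs, the $t_s$ and the Borel sets $B\subset R^p$.*

For fixed $n,p$ and infinitely dispersed eigenvalues, we have $\eta\to0$, $\theta_j/\lambda_j\to1$ and $1-\lambda_i/\lambda_j\to1$. Corollary 1 then reduces to the theorem of Takemura and Sheena. In growing dimension the total variation statement concerns the whole array $z$; we do not assert it for the whole array $q$.

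For the converse, let $\mathcal D$ be the infimum of $d_{TV}(\mathcal L(l),R)$ over all product probability measures $R$ on $R^p$. No one-to-one normalization of the individual eigenvalues changes $\mathcal D$.

**Theorem 3** *For each $\alpha<1$ there are $c_\alpha>0$ and $n_\alpha$ such that, for all $n\ge n_\alpha$, $2\le p\le\alpha n$ and every positive definite $\Sigma$,*
$$c_\alpha\min(1,\eta)\le\mathcal D\le C\min(1,\eta).$$

**Corollary 2** *Along any sequence of models with $\limsup p/n<1$, we have $\mathcal D\to0$ if and only if $\eta\to0$. In that case the conclusions of Theorem 1 and Corollary 1 hold.*

## 3 Application to geometric and polynomial spectra

Let $\lambda_j=\rho^j$ with $\rho\in(0,1)$ fixed, so that the eigenvalues are not infinitely dispersed. Then
$$\eta^2=\frac{\rho^2}{(1-\rho)^4}\sum_{j<p}\nu_j^{-2}\asymp\frac{p}{n(n-p+1)}.$$
Hence Theorem 1 gives error $O((n-p)^{-1/2})$ as $n-p\to\infty$, even when $p/n\to1$. In particular, the probability of any simultaneous band for all $p$ eigenvalues is a product of chi-squared probabilities, up to this error.

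Next let $\lambda_j=j^{-s}$ with $s>0$ fixed, and let $p\le\alpha n$. Then $\varepsilon_{j,j+1}\asymp j^2/n$, so Theorem 3 gives
$$\mathcal D\asymp\min(1,\,p^{5/2}/n)$$
for large $n$. The sample eigenvalues are therefore asymptotically independent exactly when $p=o(n^{2/5})$. For $n^{2/5}\ll p\ll n^{1/2}$ they are not, although $\max_j\varepsilon_{j,j+1}\to0$.

## 4 Proofs

We take $\Gamma=I$ without loss of generality. The letters $c,C$ denote positive constants which may change from line to line. They are absolute except in the proofs of Theorem 3 and Corollary 2.

### Proof of Lemma 1

Fix the leading block of order $k-1$, and let $b_j=(w_{k1},\dots,w_{k,k-1})h_{k-1,j}$. The characteristic polynomial of the next block gives
$$b_j^2=-\frac{\prod_{m\le k}(x_{k-1,j}-x_{km})}{\prod_{m<k,\,m\ne j}(x_{k-1,j}-x_{k-1,m})},\qquad w_{kk}=x_{kk}+\sum_{j<k}y_{kj}.$$
Let $\Delta$ denote the Vandermonde product. By Cauchy's determinant, the Jacobian of $(b_1^2,\dots,b_{k-1}^2,w_{kk})$ with respect to $x_k$ is $\Delta(x_k)/\Delta(x_{k-1})$. Thus, for each choice of signs, Lebesgue measure $dW$ is proportional to
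$$\prod_{k=2}^p\Big\{\Delta(x_k)\prod_{j<k,\ m\le k}|x_{k-1,j}-x_{km}|^{-1/2}\Big\}\,dx$$
on the interlacing arrays. This is the known formula cited in Section 1.

The change from $x$ to $(l,y)$ has unit Jacobian, and the factors with $m=j$ turn $dy_{kj}$ into a constant multiple of $dz_{kj}$. For $a<b$ put $D_k=x_{ka}-x_{kb}$. We have $D_b=D_b^-+y_{ba}$ and $D_kD_{k-1}=D_k^-D_k^++y_{ka}y_{kb}$. The square of the product of the factors belonging to this pair is therefore
$$D_p\,\frac{D_b}{D_b^-}\prod_{k>b}\frac{D_kD_{k-1}}{D_k^-D_k^+}=(l_a-l_b)e^{\phi_{ab}}.$$
Finally, (1) gives the exact identity
$$\operatorname{tr}\Lambda^{-1}W=\sum_j l_j/\lambda_j+\sum_{j<k}z_{kj}^2.$$
Multiplying by $|W|^{(n-p-1)/2}\exp(-\frac12\operatorname{tr}\Lambda^{-1}W)$ proves the lemma. ∎

### A preliminary estimate

Assume $\eta\le1$. Write $w_{ik}=(\lambda_i\lambda_k)^{1/2}Z_i'Z_k$ with independent $Z_i\sim N_n(0,I)$. The nonzero eigenvalues of $M_k=\sum_{i\le k}\lambda_iZ_iZ_i'$ are the $x_{kj}$. Choose corresponding unit eigenvectors $v_{kj}$ with $Z_j'v_{kj}>0$.

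Let $\xi_{kj}=Z_k'v_{k-1,j}$, and let $d_k$ be the squared length of the projection of $Z_k$ on the kernel of $M_{k-1}$. These variables are independent, with $\xi_{kj}\sim N(0,1)$ and $d_k\sim\chi^2_{\nu_k}$. Since $b_j=(\lambda_kx_{k-1,j})^{1/2}\xi_{kj}$, the variables $z_{kj}$ and $\xi_{kj}$ have the same sign. The $x_{kj}$ are the roots of
$$\frac1{\lambda_k}=\frac{d_k}{x}+\sum_{m<k}\frac{\xi_{km}^2}{x-x_{k-1,m}}.\tag{2}$$

Put $t_j=d_j/\nu_j$. For $K\ge1$, let $\mathcal E_0$ be the event that $t_j\ge1/K$ whenever $\nu_j\le n_0$. Then $P(\mathcal E_0^c)\le CK^{-1/2}$, and $\mathcal E_0$ is the whole space if $n-p\ge n_0$.

We write $X=O_*(a)$ if $\|X1_{\mathcal E_0}\|_q\le CK^Ca$ for the orders $q$ that we need. We use Hölder's inequality only a bounded number of times, so only finitely many orders occur. Fix $n_0$ so large that $t_j^{\pm1}$, $\nu_j^{1/2}(t_j-1)$ and $\nu_j^{1/2}\log t_j$ are all $O_*(1)$. Define
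$$A_j=\sum_{k>j}\frac{r_{jk}\xi_{kj}^2}{d_j},\qquad B_k=\sum_{j<k}\frac{r_{jk}\xi_{kj}^2}{d_j}.$$
By (A.2), both $A_j$ and $B_j$ are $O_*((\eta/\nu_j)^{1/2})$.

**Lemma 2** *There is an event $\mathcal E$, not depending on $K$, with $P(\mathcal E_0\setminus\mathcal E)\le CK^C\eta^2$, on which*
$$\frac{\lambda_jd_j}{1+2B_j}\le x_{jj}\le l_j\le x_{jj}+2\lambda_jd_jA_j\le\lambda_jd_j(1+2A_j)$$
*for all $j$, and*
$$z_{kj}^2\le2\xi_{kj}^2,\qquad x_{jj}-l_k\ge\frac{\lambda_jd_j}{2(1+r_{jk})}\qquad(j<k).$$

**Proof.** Put
$$F_{jk}=\sum_{j<m<k}\frac{(1+r_{jm})\xi_{km}^2}{d_j},\qquad Y_{jk}=\Big|\frac{t_k}{t_j}-1\Big|+2\Big(1+\frac{t_k}{t_j}\Big)(A_k+B_j)+2F_{jk}.$$
By (A.2), $r_{jk}Y_{jk}=O_*(\varepsilon_{jk}^{1/2})$. Let $\mathcal E$ be the event that all $B_j\le1/8$ and all $r_{jk}Y_{jk}\le1/4$. Markov's inequality with fourth moments and (A.1) give
$$P(\mathcal E_0\setminus\mathcal E)\le CK^C\Big(\eta^2\sum_j\nu_j^{-2}+\sum_{j<k}\varepsilon_{jk}^2\Big)\le CK^C\eta^2.$$
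Since $d_k/d_j\le t_k/t_j$, on $\mathcal E$ we have
$$\lambda_jd_j(1-2B_j)-\lambda_kd_k(1+2A_k)\ge\frac{\lambda_jd_j(1-2B_j-r_{jk}Y_{jk})}{1+r_{jk}}\ge\frac{\lambda_jd_j}{2(1+r_{jk})}.\tag{3}$$

We prove by induction on $k$ that $\lambda_kd_k/(1+2B_k)\le x_{kk}\le\lambda_kd_k$ and that $z_{kj}^2\le2\xi_{kj}^2$ for $j<k$. By (1), the induction hypothesis gives $x_{k-1,m}\le\lambda_md_m(1+2A_m)$.

At $x=x_{kk}$, equation (2) reads
$$\frac{\lambda_kd_k}{x_{kk}}=1+\sum_{m<k}\frac{\lambda_k\xi_{km}^2}{x_{k-1,m}-x_{kk}}.$$
The right side is at least one, so $x_{kk}\le\lambda_kd_k$. By (3) it is then at most $1+2B_k$.

At $x=x_{kj}$ with $j<k$, let $S$ be the right side of (2) with the term $m=j$ omitted. Then
$$\xi_{kj}^2/z_{kj}^2=1-r_{jk}(\lambda_jS-1).\tag{4}$$
The terms of $S$ with $m<j$ are negative. Using $x\ge x_{jj}$ and (3) for the others, we get
$$\lambda_jS\le(t_k/t_j)(1+2B_j)+2F_{jk}\le1+Y_{jk}.$$
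So (4) is at least $1/2$, which completes the induction. The remaining assertions follow from (1) and (3). ∎

### Proof of Theorem 1

Put $w_j=l_j/\bar l_j$ and $u_j=\nu_j^{1/2}\log w_j$. Gradients are taken in the coordinates $(u,z)$.

A log-concave law on the line satisfies a Poincaré inequality with constant at most an absolute multiple of its variance (Bobkov (1999)), and this inequality tensorizes. Under $Q$ the coordinates are independent and log-concave, with bounded variances. Hence
$$\operatorname{Var}_QF\le C\,E_Q|\nabla F|^2.\tag{5}$$
By Lemma 1, the density $h$ of $(u,z)$ with respect to $Q$ satisfies, on $\Omega$,
$$2\log h=\text{const}+\Psi+\sum_{a<b}\phi_{ab},\qquad \Psi=\sum_{a<b}\log(1-l_b/l_a)-\sum_j\kappa_jw_j.$$

For $j<k$ put $\zeta_{jk}=\zeta_{kj}=1+z_{kj}^2$. Define
$$V_j=u_j^2+w_j+w_j^{-1}+\sum_{k>j}\varepsilon_{jk}^{1/2}\zeta_{jk},\qquad 
N=\sum_j\Big(\sum_{k\ne j}\varepsilon_{jk}\zeta_{jk}(V_jV_k)^5\Big)^2.$$
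We have $V_j\ge2$, $|\nabla V_j|\le CV_j$ and $|\nabla\zeta_{jk}|\le\zeta_{jk}$. Therefore $|\nabla N|\le CN$. Lemma 2 shows that $V_j1_{\mathcal E}$ and $\zeta_{jk}1_{\mathcal E}$ are $O_*(1)$. With Minkowski's inequality and (A.1), this gives
$$E\min(N,1)\le P(\mathcal E_0^c)+CK^C\eta^2.\tag{6}$$

We claim that, for a small absolute $c_0$, the compact set $\{N\le c_0\}$ lies in $\Omega$, and that on this set
$$|\nabla\log h|^2\le CN.\tag{7}$$
Fix $a<b$ and write $V=V_aV_b$. Then
$$|w_b/w_a-1|\le\max(1,w_b/w_a)\,|\log w_b-\log w_a|\le\nu_b^{-1/2}V^2.\tag{8}$$
By (1) and (A.2),
$$(1+r_{ab})\frac{l_a-x_{aa}}{l_a}\le\varepsilon_{a,a+1}^{1/2}V_a^2,\qquad r_{ab}|w_b/w_a-1|\le\varepsilon_{ab}^{1/2}V^2.$$
Both bounds are at most $c_0^{1/4}$, which we take below $1/4$. Since $l_b/l_a\le(\lambda_b/\lambda_a)w_b/w_a$, it follows that
$$D_k^\pm\ge x_{aa}-l_b\ge\frac{l_a}{2(1+r_{ab})}.\tag{9}$$
This proves the inclusion in $\Omega$.

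Next, (1) and (A.2) give $|\nabla x_{kj}|\le\lambda_j\nu_j^{1/2}V_j$ and $1+r_{ab}\le2\nu_a^{1/2}$. With (9) we obtain $|\nabla\log D_k^\pm|\le4V^2$. The fractions in $\phi_{ab}$ are $z_{ba}^2$ and $z_{ka}^2z_{kb}^2$ multiplied, respectively, by
$$\frac{\lambda_ar_{ab}}{D_b^-}\le\frac{2\varepsilon_{ab}}{w_a},\qquad 
\frac{\lambda_a\lambda_br_{ak}r_{bk}}{D_k^-D_k^+}\le\frac{4\varepsilon_{ab}(\varepsilon_{ak}\varepsilon_{bk})^{1/2}}{w_a^2}.$$
Differentiating and summing over $k$ yields
$$|\nabla\phi_{ab}|\le C\varepsilon_{ab}\zeta_{ab}V^5.\tag{10}$$

To treat $\Psi$, put $\hat r=l_b/(l_a-l_b)$ and $\bar r=\bar l_b/(\bar l_a-\bar l_b)$. For $j\in\{a,b\}$, the pair contributes $\pm\nu_j^{-1/2}(\hat r-w_j\bar r)$ to $\partial\Psi/\partial u_j$. We have
$$\bar r(1+r_{ab})\le\nu_b\varepsilon_{ab},\qquad \hat r-\bar r=\bar r\Big(\frac{w_b}{w_a}-1\Big)\frac{l_a}{l_a-l_b},\qquad |w_j-1|\le\nu_j^{-1/2}V_j^2.$$
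By (8) and (9), the contribution is at most $3\varepsilon_{ab}V^2$ in absolute value.

Now group the coordinates into the blocks $(u_j,z_{j+1,j},\dots,z_{pj})$. The function $\phi_{ab}$ depends only on blocks $a$ and $b$. By (10) and the last estimate, the gradient of $\log h$ in block $j$ has norm at most $C\sum_k\varepsilon_{jk}\zeta_{jk}(V_jV_k)^5$. This proves (7).

Apply (5) to the Lipschitz function $F=(1-N/c_0)_+h^{1/2}$. By (7) and $|\nabla N|\le CN$,
$$\operatorname{Var}_QF\le CE\min(N,1),\qquad E_QF^2\ge1-CE\min(N,1).$$
Since $F\le h^{1/2}$, we conclude that
$$d_{TV}(\mathcal L(f,z),Q)^2\le1-(E_Qh^{1/2})^2\le1-(E_QF)^2\le CE\min(N,1).$$
If $n-p\ge n_0$, take $K=1$ in (6). Otherwise take $K$ to be a sufficiently small negative power of $\eta$. ∎

### Proof of Theorem 2

Consider any sequence of models with $\eta\to0$, and any pairs $j<i$. Taking $K$ large but fixed shows that $O_*(a)$ implies $O_P(a)$, and that $P(\mathcal E)\to1$. We work on $\mathcal E$.

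Let $\mathcal M$ be the convex set of symmetric matrices $M$ with $M_j\le M\le M_p$. The $m$th eigenvalue of such a matrix is at most $l_m$, and is at least $x_{mm}$ if $m\le j$. By Lemma 2 the $j$th eigenvalue is simple. Let $v(M)$ be a corresponding unit eigenvector.

*Stability of $v(M)$.* Let $\gamma=\min(x_{j-1,j-1}-l_j,\ x_{jj}-l_{j+1})$, omitting the first term if $j=1$. By counting dimensions, there is a unit vector $e$ lying both in the span of the first $j$ eigenvectors of $M_j$ and in the span of the last $n-j+1$ eigenvectors of $M$. Then
$$x_{jj}+\gamma\{1-(e'v_{jj})^2\}\le e'M_je\le e'Me\le l_j-\gamma\{1-(e'v(M))^2\}.$$
Lemma 2 and (A.2) give $(l_j-x_{jj})/\gamma=O_P(\nu_j^{1/2}A_j)=o_P(1)$. Choosing the sign so that $v(M)'v_{jj}>0$, we obtain
$$\sup_{M\in\mathcal M}|v(M)-v_{jj}|=o_P(1).\tag{11}$$

*Agreement of signs.* Let $l^*$ be the $j$th eigenvalue of $M_p-\lambda_jZ_jZ_j'$. Deleting the $j$th variable does not increase $\eta$. So Lemma 2, applied to the reduced and the full model, shows that
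$$\log\frac{l^*}{\nu_j\lambda_{j+1}}=O_P(\nu_j^{-1/2}),\qquad \log\frac{x_{jj}}{\nu_j\lambda_j}=O_P(\nu_j^{-1/2}).$$
Since $\varepsilon_{j,j+1}\to0$, we have $\nu_j^{1/2}\log(\lambda_j/\lambda_{j+1})\to\infty$. Thus $l^*<x_{jj}$ with probability tending to one.

On that event no matrix $M-\lambda_jZ_jZ_j'$, $M\in\mathcal M$, has an eigenvalue in $[x_{jj},l_j]$. Indeed, its first $j-1$ eigenvalues are at least $x_{j-1,j-1}$, and the others are at most $l^*$. Hence $Z_j'v(M)$ never vanishes, and by continuity it is positive. It follows that $v(M_k)=v_{kj}$ for all $k\ge j$, with probability tending to one.

*Adding the $i$th variable.* Let $M^\circ$ be either $M_{i-1}$ or $M_p-\lambda_iZ_iZ_i'$. It belongs to $\mathcal M$ and is independent of $Z_i$. Let $x_m^\circ$, $1\le m\le n$, be its eigenvalues. Let $\xi_m^\circ$ be the coordinates of $Z_i$ in an eigenbasis, with $\xi_j^\circ=Z_i'v(M^\circ)$. The $j$th eigenvalue $x$ of $M^\circ+\lambda_iZ_iZ_i'$ satisfies
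$$\frac{\lambda_i(\xi_j^\circ)^2}{x-x_j^\circ}=1-\lambda_iS,\qquad S=\sum_{m\ne j}\frac{(\xi_m^\circ)^2}{x-x_m^\circ}.\tag{12}$$
Write
$$xS=\sum_{m>j}(\xi_m^\circ)^2+\sum_{j<m\le p}\frac{x_m^\circ(\xi_m^\circ)^2}{x-x_m^\circ}-\sum_{m<j}\frac{x(\xi_m^\circ)^2}{x_m^\circ-x}.$$
The first sum is $\chi^2_{n-j}$. By Lemma 2, the coefficients in the other two sums are at most $2r_{jm}t_m(1+2A_m)/t_j$ and $2r_{mj}t_j(1+2A_j)/t_m$, respectively. By (A.2) these two sums are $O_P((\nu_j\eta)^{1/2})$. Hence $\lambda_jS=1+O_P(\nu_j^{-1/2})$, and
$$r_{ji}(\lambda_jS-1)=o_P(1),\qquad 1-\lambda_iS=(1-\lambda_i/\lambda_j)(1+o_P(1)).\tag{13}$$

For $M^\circ=M_{i-1}$, equations (4) and (13) give $z_{ij}=\xi_{ij}+o_P(1)$.

For $M^\circ=M_p-\lambda_iZ_iZ_i'$, the eigenvector equation gives
$$(x-x_j^\circ)\,v(M^\circ)'v_{pj}=\lambda_i\xi_j^\circ Z_i'v_{pj}.$$
Also $q_{ij}=(1-\lambda_i/\lambda_j)Z_i'v_{pj}$. By (11)–(13), $q_{ij}=Z_i'v(M^\circ)+o_P(1)$.

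Finally, $Z_i'\{v(M^\circ)-v(M_{i-1})\}$ is conditionally centered normal given the other $Z_k$, and its conditional variance is $o_P(1)$ by (11). Thus $q_{ij}=\xi_{ij}+o_P(1)=z_{ij}+o_P(1)$. ∎

### Proof of Theorem 3

The upper bound follows from Theorem 1 and $\mathcal D\le1$. For the lower bound, fix a product measure $R$ and put $\delta=d_{TV}(\mathcal L(l),R)$. Constants may now depend on $\alpha$, and $n$ is large. The notation $X=O_*(a)$ now means $\|X\|_q\le Ca$ for the finitely many orders used. Auxiliary symbols are defined afresh.

The Brascamp–Lieb inequality states that a density $e^{-U}$ with $\nabla^2U>0$ satisfies $\operatorname{Var}F\le E\langle(\nabla^2U)^{-1}\nabla F,\nabla F\rangle$. For the Wishart density, the Hessian in direction $H$ is $\frac12(n-p-1)\operatorname{tr}(W^{-1}H)^2$. Measure gradients in the metric $|H|^2=n\operatorname{tr}(W^{-1}H)^2$. Then
$$\operatorname{Var}F\le CE|\nabla F|^2.\tag{14}$$
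We use two standard consequences. Lipschitz functions have exponential tails (Ledoux (2001, Section 3.1)). Also $\|F-EF\|_q\le C_q\||\nabla F|\|_q$, as one sees by applying (14) to powers of $|F-EF|$. The latter holds for matrix-valued $F$ as well, with Hilbert–Schmidt norms.

Put $\mu_i=\exp(E\log l_i)$ and $u_i=n^{1/2}\log(l_i/\mu_i)$. The gradients $\nabla u_i$ are orthonormal, so the $u_i$ have uniformly exponential tails. For $i\neq j$ define
$$e_{ij}=\frac{\mu_i\mu_j}{n(\mu_i-\mu_j)^2},\qquad \sigma_i=\sum_{j\ne i}e_{ij},\qquad e_*=\max_ie_{i,i+1},\qquad \tilde\eta^2=\sum_ie_{i,i+1}^2.$$
Let $\omega=n^{-1/2}+e_*^{1/2}$. By (A.1), $\sigma_i\le Ce_*$ and $\sum_i\sigma_i^2\le C\tilde\eta^2$.

**Step 1. For each $e_0>0$ there is $\delta_0>0$ such that $e_*>e_0$ implies $\delta\ge\delta_0$, once $n$ is large in terms of $e_0$.**

We may assume $\delta<1/36$. Let $m_j$ be a median of the $j$th marginal of $R$. The event $\{l_j\le m_j,\ l_{j+1}\ge m_{j+1}\}$ has $R$-probability at least $1/4$, and so has positive $P$-probability. Hence $m_1>\dots>m_p$. Similarly $m_p>0$, and Chebyshev's inequality gives $|\log(m_j/\mu_j)|\le Cn^{-1/2}$. Therefore
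$$s=\min_j(m_j/m_{j+1})-1\le C(e_0)n^{-1/2}\le1/2.$$
Let the minimum be attained at $i$, and put $t=(m_i+m_{i+1})/2$.

Consider the blocks $\{i+j:2^k\le j<2^{k+1}\}$ and $\{i-j:2^k\le j<2^{k+1}\}$, $k\ge0$, that lie within $\{1,\dots,p\}$. Let $\mathcal A$ be the event that each block of the first kind contains an index $a$ with $l_a\le m_a$, and each block of the second kind contains an index $a$ with $l_a\ge m_a$. Then
$$R(\mathcal A,\ l_i\le m_i)\ge\tfrac12\prod_{k\ge0}(1-2^{-2^k})^2>1/18.$$
For ordered $l\in\mathcal A$ and $j\ge1$, we have $l_{i+j}\le m_{i+j'}$ and $l_{i-j}\ge m_{i-j'}$, where $j'=\lceil j/4\rceil$. Suppose also that $x=l_i\in(m_{i+1},m_i]$, and put $h=(x-m_{i+1})/2$. Since successive medians have ratio at least $1+s$,
$$h/x\le s/2,\qquad h/|x-l_{i\pm j}|\le\min\{3/4,\ C(s+1/j)\}.\tag{15}$$

The density $\pi$ of $l$ is proportional to
$$\Delta(l)\prod_jl_j^{(n-p-1)/2}\int\exp\big(-\tfrac12\operatorname{tr}\Lambda^{-1}GLG'\big)\,dG,$$
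and the integral is log-convex in $l$. Varying only the $i$th coordinate, we deduce from (15) that
$$\pi(x)^2\le e^{C(1+ns^2)}\pi(x+h)\pi(x-h).$$
The maps $x\mapsto x\pm h$ are affine, with slopes $3/2$ and $1/2$, and $x-h\le t$. The Cauchy–Schwarz inequality now gives
$$\tfrac1{36}-P(l_i\le t)\le P(\mathcal A,\ m_{i+1}<l_i\le m_i)\le C(e_0)P(l_i\le t)^{1/2}.$$
Thus $P(l_i\le t)\ge c_1=c_1(e_0)>0$.

Repeat the argument with blocks centered at $i+1$, with $x=l_{i+1}\in[m_{i+1},m_i)$ and $h=(m_i-x)/2$. The bounds (15) remain valid about the new center, and we obtain $P(l_{i+1}\ge t)\ge c_1$. Since $l_i>l_{i+1}$ almost surely,
$$\delta\ge R(l_i\le t\le l_{i+1})\ge(c_1-\delta)_+^2.\tag{16}$$
This proves Step 1.

In the remaining steps we assume that $\omega$ is smaller than a constant depending only on $\alpha$.

**Step 2. Concentration of the eigenvectors.**

Define $\hat e_{ij}$ and $\hat\sigma_i$ like $e_{ij}$ and $\sigma_i$, with $l$ in place of $\mu$. Let $\gamma_{ij}=\log(\mu_i/\mu_j)$ and $\varrho(\gamma)=\{4n\sinh^2(\gamma/2)\}^{-1}$, so that $e_{ij}=\varrho(\gamma_{ij})$. Note that
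$$\frac{d}{d\gamma}(1-e^{-\gamma})^{-1}=-n\varrho,\qquad n^{-1/2}|\varrho'|\le\varrho\,(n^{-1/2}+2\varrho^{1/2}),\qquad \Big|\frac{l_i}{l_i-l_j}\Big|\le1+(n\hat e_{ij})^{1/2}.$$
The event $|u_i-u_j|>n^{1/2}|\gamma_{ij}|/2$ has probability at most $C\exp(-cn^{1/2}|\gamma_{ij}|)$. For each fixed $q$ and large $n$, this is at most $C_qe_{ij}^q$. Off this event, $\varrho\le4e_{ij}\exp(|u_i-u_j|/n^{1/2})$ between $\gamma_{ij}$ and $\log(l_i/l_j)$. It follows that $\min(1,\hat e_{ij})=O_*(e_{ij})$. Taylor's formula also gives, on $\{\hat e_{ij}\le1\}$,
$$\frac{l_i}{l_i-l_j}=\frac{\mu_i}{\mu_i-\mu_j}-n^{1/2}e_{ij}(u_i-u_j)+O_*(n^{1/2}\omega e_{ij}).\tag{17}$$

Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Put $\chi_i=\chi(\hat\sigma_i)$. We have $\min(1,\hat\sigma_i)=O_*(\sigma_i)$. Both $1-\chi_i$ and $|\nabla\chi_i|$ are at most $C1\{\hat\sigma_i>1/2\}$, and so are $O_*(\sigma_i^2)$.

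Let $g_i$ be the $i$th column of $G$. The formula $dg_i=\sum_{j\ne i}g_j(g_j'\,dW\,g_i)/(l_i-l_j)$ shows that $|\nabla(g_ig_i')|^2=\hat\sigma_i$. Applying the moment form of (14) to $\chi_ig_ig_i'$, we get
$$g_ig_i'-E[\chi_ig_ig_i']=O_*(\sigma_i^{1/2}).$$
The expectation is a diagonal matrix, by invariance under sign changes of the variables. It is within $C\sigma_i^{1/2}$ of a rank-one projector. By the Hoffman–Wielandt inequality it is then within $C\sigma_i^{1/2}$ of a coordinate projector. Thus, for a nonrandom index $k=k(i)$,
$$1-g_{ki}^2=O_*(\sigma_i).\tag{18}$$
Since $Eg_{k(i),i}^2>1/2$, the map $i\mapsto k(i)$ is a permutation.

**Step 3. Integration by parts.**

Write $W=YY'$, where $Y=\sum_jl_j^{1/2}g_jv_j'$ is the $p\times n$ Gaussian data matrix. Let $g=g_{ki}$, and let $\iota_k$ be the $k$th coordinate vector. Consider the vector field $U=l_i^{1/2}\iota_kv_i'/g$ on the space of data matrices. Put
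$$J=\sum_{j\ne i}\frac{g_{kj}^2l_i}{l_i-l_j}.$$
The first order perturbation formulas for $YY'$ and $Y'Y$ give
$$Uu_i=2n^{1/2},\qquad Uu_j=0\ \ (j\ne i),\qquad U(g^2)=2J,\qquad \langle\Lambda^{-1}Y,U\rangle=l_i/\lambda_k,$$
$$\operatorname{div}U=n-p+1+\sum_{j\ne i}\frac{l_i}{l_i-l_j}-\frac J{g^2}.$$
For the last formula we used $\sum_a\partial v_{ia}/\partial Y_{ka}=l_i^{1/2}g\{(n-p)/l_i+\sum_{j\ne i}(l_i-l_j)^{-1}\}$.

Let $\psi_i=\chi_i(2g^2-g^4)$. By Step 2,
$$1-\psi_i=O_*(\sigma_i^2),\qquad n^{-1/2}\chi_i|J|\le\chi_i(1-g^2)(n^{-1/2}+\hat\sigma_i^{1/2})=O_*(\omega\sigma_i).$$
Write $\partial_i=\partial/\partial u_i$. Let $\varphi(u)$ be locally Lipschitz, with $\varphi$ and $\partial_i\varphi$ of polynomial growth. The field $\varphi\psi_iU$ is locally Lipschitz on the matrices of full rank, whose complement has codimension at least two. Gaussian integration by parts therefore gives
$$E[U(\varphi\psi_i)]=E[\varphi\psi_i(l_i/\lambda_k-\operatorname{div}U)].$$
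Define
$$K_i=n-p+1+\sum_{j\ne i}\frac{\mu_i}{\mu_i-\mu_j},\qquad \tau_i(x)=\frac{\mu_i\exp(x/n^{1/2})/\lambda_k-K_i}{2n^{1/2}}+\frac{\sigma_ix}2.$$
Dividing by $2n^{1/2}$ and inserting (17), we obtain
$$E[\psi_i\tau_i(u_i)\varphi-\psi_i\partial_i\varphi]=E\Big[\Big(\tfrac12\sum_{j\ne i}e_{ij}u_j+\Delta_i\Big)\varphi\Big],\tag{19}$$
where $\Delta_i=O_*(\omega\sigma_i)$ does not depend on $\varphi$.

By (A.1), $K_i=\nu_i+O(n^{1/2}\log n)\asymp n$. Taking $\varphi=1$ in (19) shows that
$$\mu_i/\lambda_{k(i)}=K_i+O(n^{1/2}).\tag{20}$$
Consequently $\tau_i(u_i)$ and $\tau_i'(u_i)$ are $O_*(1)$. We may thus absorb $(1-\psi_i)\tau_i(u_i)$ in $\Delta_i$ and write
$$E[\tau_i(u_i)\varphi-\psi_i\partial_i\varphi]=E\Big[\Big(\tfrac12\sum_{j\ne i}e_{ij}u_j+\Delta_i\Big)\varphi\Big].\tag{21}$$
Note also that $0\le\tau_i''\le\tau_i'$.

**Step 4. We have $\eta\le C\tilde\eta$.**

The function $x/(x-\mu_j)$ decreases on each side of $\mu_j$. Hence
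$$K_i-K_{i+1}\le\frac{\mu_i+\mu_{i+1}}{\mu_i-\mu_{i+1}}=(1+4ne_{i,i+1})^{1/2}\le Cn^{1/2}.$$
By (20),
$$\log(\lambda_{k(i)}/\lambda_{k(i+1)})\ge\gamma_{i,i+1}-Cn^{-1/2}.$$
Moreover $n^{1/2}\gamma_{i,i+1}\ge c/\omega$. For small $\omega$ the right side above is therefore positive, which forces $k(i)=i$. Its hyperbolic sine at half the argument is at least $c\sinh(\gamma_{i,i+1}/2)$. Since $\nu_i\ge(1-\alpha)n$, we get $\varepsilon_{i,i+1}\le Ce_{i,i+1}$.

**Step 5. If $\delta$ is sufficiently small, then $\delta\ge c\tilde\eta$.**

For odd $i$ put
$$\beta_i=\sum_{j\text{ even}}e_{ij}u_j,\qquad \beta_i^\circ=\sum_{j\text{ odd},\,j\ne i}e_{ij}u_j.$$
Then $|\beta|$ and $|\beta^\circ|$ are $O_*(\tilde\eta)$. Apply (21) at an index $j=i\pm1$ with $\varphi=\beta_i$. This gives $e_{ij}\le C\|\beta_i\|_2+Ce_*\sigma_i$. Every adjacent pair contains an odd index, so summing squares yields $E|\beta|^2\ge c\tilde\eta^2$. By the Paley–Zygmund inequality,
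$$P(|\beta|\ge c\tilde\eta)\ge c.\tag{22}$$

For a vector $a$ indexed by the odd integers, with $|a|\le1$, define
$$X=\sum_{i\text{ odd}}a_i\tau_i(u_i),\qquad S=\sum_{i\text{ odd}}a_i^2\tau_i'(u_i),\qquad H(a)=\frac1{(1+X^2)(1+S)},$$
$$\Theta(a)=\sum_{i\text{ odd}}\{\tau_i(u_i)a_iH(a)-a_i\partial_iH(a)\}.$$
Since $0\le\tau_i''\le\tau_i'$, we have $\sum_i|a_i\partial_iH|\le2$ and $|\Theta|\le3$.

Let $a^1=\beta/(\tilde\eta+|\beta|)$, and let $a^2$ be a copy of $a^1$ independent of $W$. Neither depends functionally on the odd coordinates of $u$. Sum (21) over odd $i$, with $\varphi=a_i^mH(a^m)$. This gives
$$E\Theta(a^m)=\tfrac12E[(\beta+\beta^\circ)'a^m\,H(a^m)]+O(\omega\tilde\eta),\qquad m=1,2.\tag{23}$$
Here the errors were bounded by $E(\sum_i\Delta_i^2)^{1/2}$ and $2E\max_i(1-\psi_i)$, both of which are $O(\omega\tilde\eta)$.

The joint law of the odd and even coordinates is within $3\delta$ of the product of its two marginals. This has three consequences.

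- The left sides of (23) for $m=1,2$ differ by at most $18\delta$.
- By the Cauchy–Schwarz inequality, the two terms containing $\beta^\circ$ differ by at most $C\tilde\eta\delta^{1/2}$.
- We have $|E[\beta'a^2H(a^2)]|\le C\tilde\eta\delta^{1/2}$. Indeed, this expectation vanishes if $\beta$ is made independent of the odd coordinates, because $E\beta=0$.

Therefore
$$E\Big[\frac{|\beta|^2H(a^1)}{\tilde\eta+|\beta|}\Big]\le C\delta+C\tilde\eta(\omega+\delta^{1/2}).\tag{24}$$

It remains to bound $H(a^1)$ from below. First take $a=a^2$. Then $ES\le C$, and (14) gives $\operatorname{Var}(X\mid a^2)\le C$. The conditional mean of $X$ is $b'a^2$, where $b_i=E\tau_i(u_i)=O(\sigma_i)$ by (21). The matrix $(e_{ij})$ has operator norm at most $Ce_*$, so another use of (14) gives
$$E(b'a^2)^2\le\tilde\eta^{-2}\operatorname{Var}(b'\beta)\le Ce_*^2|b|^2\tilde\eta^{-2}\le C.$$
Thus $E(|X|+S)\le C$ for $a=a^2$. For $a=a^1$ it follows that $P(|X|+S>T)\le C/T+3\delta$.

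Choose $T$ large and $\delta$ small. By (22), the left side of (24) is at least $c\tilde\eta$. For small $\omega$ and $\delta$, inequality (24) then gives $\delta\ge c\tilde\eta$.

To finish, choose $e_0$ and $n_\alpha$ so that $e_*\le e_0$ and $n\ge n_\alpha$ make $\omega$ small enough for Steps 2–5. Enlarge $n_\alpha$ as required by Step 1. Then either $\delta$ exceeds a positive constant or $\delta\ge c\eta$. Taking the infimum over $R$ proves the theorem. ∎

### Proof of Corollary 2

Sufficiency follows from Theorem 1. For necessity, Theorem 3 handles subsequences with $n\to\infty$, so we may suppose that $n$ and $p$ are fixed.

If $\eta\not\to0$, then $\lambda_{i+1}/\lambda_i\ge c$ for some $i$ along a subsequence. Write $W=\Lambda^{1/2}W_0\Lambda^{1/2}$ with $W_0\sim W_p(n,I)$. The events $W_0\le I$ and $W_0\ge c^{-1}I$ have fixed positive probabilities. They imply $l_i\le\lambda_i$ and $l_{i+1}\ge\lambda_i$, respectively. Inequality (16), with $t=\lambda_i$, now bounds $\mathcal D$ away from zero. ∎

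## A Inequalities for the gaps

**Lemma 3** *Let $\alpha_1>\dots>\alpha_p>0$ and $N_1\ge\dots\ge N_p>0$. For $j<k$ put $a_{jk}=a_{kj}=\alpha_j\alpha_k/\{N_j(\alpha_j-\alpha_k)^2\}$. Let $a_i=a_{i,i+1}$ and $\|a\|^2=\sum_ia_i^2$. Then*
$$a_{jk}\le\min\Big\{\frac{\max_ia_i}{|j-k|^2},\ \frac{\|a\|}{|j-k|^{5/2}}\Big\},\qquad \sum_j\Big(\sum_{k\ne j}a_{jk}\Big)^2\le C\|a\|^2.\tag{A.1}$$
*If $\eta\le1$, then $\sum_{k\ne j}\varepsilon_{jk}^{1/2}\le C\eta^{1/2}$ for all $j$, and for $j<m\le k$,*
$$r_{jk}\le(\nu_k\varepsilon_{jk})^{1/2},\qquad r_{jk}(1+r_{jm})\le\nu_j(\varepsilon_{jk}\varepsilon_{jm})^{1/2}.\tag{A.2}$$

References to (A.2) include the bound on $\sum_k\varepsilon_{jk}^{1/2}$. Together these bounds give $|\kappa_j|\le C(\nu_j\eta)^{1/2}$.

**Proof.** We have $a_{jk}^{-1/2}=2N_j^{1/2}\sinh\{\frac12\log(\alpha_j/\alpha_k)\}$. The hyperbolic sine is superadditive on $[0,\infty)$, so $a_{jk}^{-1/2}\ge\sum_{i=j}^{k-1}a_i^{-1/2}$. By Jensen's inequality,
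$$a_{jk}^s\le(k-j)^{-2s-1}\sum_{i=j}^{k-1}a_i^s\qquad(s>0).$$
The cases $s=1,2$ give the first part of (A.1). The case $s=1$ also gives $\sum_ka_{jk}\le C\sum_ia_i(1+|i-j|)^{-2}$, and Young's inequality yields the second part. The bound on $\sum_k\varepsilon_{jk}^{1/2}$ follows from $\varepsilon_{jk}^{1/2}\le\eta^{1/2}|j-k|^{-5/4}$.

If $\lambda_{j+1}/\lambda_j>1-1/\nu_j$, then $\varepsilon_{j,j+1}>\nu_j-1\ge1$. So $\eta\le1$ implies $\lambda_k/\lambda_j\le\nu_k/\nu_j$ for $j<k$. Since
$$\nu_j\varepsilon_{jk}=r_{jk}(1+r_{jk}),\qquad \frac{r_{jk}}{1+r_{jk}}=\frac{\lambda_k}{\lambda_j},$$
the first inequality in (A.2) follows. After squaring, the second reduces to $\lambda_k\le\lambda_m$. ∎

## References

[1] Anderson, G. A. (1965). An asymptotic expansion for the distribution of the latent roots of the estimated covariance matrix. *Ann. Math. Statist.*, **36**, 1153–1173.

[2] Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.*, **34**, 122–148.

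[3] Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, **27**, 1903–1921.

[4] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, 366–389.

[5] Guillemin, V. and Sternberg, S. (1983). The Gelfand–Cetlin system and quantization of the complex flag manifolds. *J. Funct. Anal.*, **52**, 106–128.

[6] Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.*, **412**, 108808.

[7] Lawley, D. N. (1956). Tests of significance for the latent roots of covariance and correlation matrices. *Biometrika*, **43**, 128–136.

[8] Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society, Providence.

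[9] Neretin, Yu. A. (2003). Rayleigh triangles and non-matrix interpolation of matrix beta integrals. *Sb. Math.*, **194**, 515–540.

[10] Sheena, Y. and Takemura, A. (2007). An asymptotic expansion of Wishart distribution when the population eigenvalues are infinitely dispersed. *Statistical Methodology*, **4**, 158–184.

[11] Sheena, Y. and Takemura, A. (2008). Asymptotic distribution of Wishart matrix for block-wise dispersion of population eigenvalues. *J. Multivariate Anal.*, **99**, 751–775.

[12] Shimizu, K. and Hashiguchi, H. (2023). Chi-square approximation for the distribution of individual eigenvalues of a singular Wishart matrix. arXiv:2306.05160.

[13] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

[14] Sun, Y. (2016). Matrix models for multilevel Heckman–Opdam and multivariate Bessel measures. arXiv:1609.09096.

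[15] Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. *J. Multivariate Anal.*, **94**, 271–299.
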